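# Marginalization without a Tractable Architecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Many neural generative models can draw samples and score complete inputs, but cannot marginalize. Tensorial Mixture Models (TMMs) and sum-product networks (SPNs) obtain marginalization by restricting the architecture. We show that the restricted model need only exist: it does not have to be trained, or even found. From samples and likelihood values of an arbitrary distribution on $N$ variables, we compute its marginals in time exponential only in the information that crosses the cuts of a given tree. The time is polynomial whenever some small TMM on that tree covers the distribution up to a polynomial factor. If some polynomial-size SPN covers it, and nothing is known about that network's structure, time $\exp(\tilde O(\sqrt N))$ suffices. Both guarantees hold under every missing-at-random mechanism. The generative model itself cannot be dispensed with. On a family that we classify in polynomial time, learning from examples needs exponentially many of them, even when one of two given classifiers is known to be optimal.

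## 1 Introduction

Autoregressive networks (Uria et al., 2016; van den Oord et al., 2016) and normalizing flows (Dinh et al., 2014) model high-dimensional data while keeping the likelihood computable. Sharir, Tamari, Cohen and Shashua (2016) asked whether generative modeling gives neural networks a clear advantage over discriminative learning, and proposed classification under missing data as the test case. A generative classifier that sums out the missing values is optimal under every missing-at-random (MAR) mechanism, without knowing the mechanism.

Their argument separates two abilities. *Tractable inference* is the evaluation of $P(x)$ on a complete input. *Tractable marginalization* is its summation over any subset of the variables. The models above are designed for the first. To obtain the second, Sharir et al. introduced TMMs, a convolutional subclass of SPNs (Darwiche, 2003; Poon and Domingos, 2011). This route has a cost: one must choose a circuit structure, fit the circuit, and accept whatever error the fit leaves.

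We ask whether the advantage comes from the generative model or from its special architecture. Our answer has three parts.

(i) *Given a tree, inference and sampling yield marginalization.* It suffices that, on most inputs, the pointwise mutual information across each cut of the tree is $O(\log N)$. Nothing is assumed about rank, positivity or mixing. In particular, it suffices that $P\le \mathrm{poly}(N)\cdot Q$ on most inputs for some unknown TMM $Q$ of polynomial width. Such a $Q$ can be far from $P$ in total variation. Its misfit affects the running time, while the marginals we compute are those of $P$ itself.

(ii) *Given no structure at all, the problem is still subexponential.* This holds whenever some SPN covers $P$, including SPNs that split the variables differently on different inputs. For unrestricted $P$, exponentially many queries are necessary.

(iii) *Examples cannot replace the generative model.* Under unknown MAR mechanisms, even choosing between two classifiers can require exponentially many examples.

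## 2 Black-Box Marginalization

Let $P$ be a distribution on $\Sigma^N$, where $|\Sigma|=d$ and $N,d\ge2$, and let $X\sim P$. For $A\subseteq[N]$ we write $\bar A$ for the complement, $P_A$ for the marginal distribution, and $P(x_A)$ for its value at $x_A$. An algorithm may draw independent samples from $P$, and may evaluate $f(x)=cP(x)$ on complete inputs, where $c>0$ is unknown. Oracle calls, arithmetic operations and biased coin flips have unit cost. Throughout, $0<\epsilon<1$.

An *observation* is a pair $o=(S,a)$ with $S\subseteq[N]$ and $a\in\Sigma^S$. Its set of completions is $\Omega_o=\{x:x_S=a\}$, and we write $P(o)=P(\Omega_o)$.

A *MAR mechanism* (Rubin, 1976) reveals the set $S$ with a probability $q(S,x_S)$ that depends only on the revealed entries. Thus $q\ge0$ and $\sum_S q(S,x_S)=1$ for every $x\in\Sigma^N$. This includes adaptive processes, such as choosing each medical test from the results of earlier ones. The resulting observation $O$ has law $q(o)P(o)$. We use one property of $q$, obtained by exchanging sums:

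$$\sum_o q(o)\sum_{x\in\Omega_o}\mu(x)=\sum_x\mu(x)\qquad\text{for every }\mu:\Sigma^N\to[0,\infty).\tag{1}$$

**Definition 1.** A *marginalizer* is a randomized algorithm that, given $o$, lists the nonzero values of a function $w:\Omega_o\to[0,\infty)$ satisfying $\mathbb E\,w(x)=1$ for all $x\in\Omega_o$. Its estimate is $\hat P(o)=\sum_x w(x)P(x)$. It has *error* $\gamma$ if, for every MAR mechanism $q$,

$$\mathbb E\left|\frac{\hat P(O)}{P(O)}-1\right|=\sum_o q(o)\,\mathbb E\,|\hat P(o)-P(o)|\le\gamma .$$

The list determines $c\hat P(o)$, and hence $\hat P(o)$ when the likelihood is normalized. The error is relative, although $P(O)$ is typically exponentially small. The algorithm is not told $q$.

### 2.1 Marginalization along a Tree

For $P(x)>0$, we measure the dependence across a cut by

$$K_A(x)=\frac{P(x)}{P(x_A)\,P(x_{\bar A})}.$$

Its logarithm is the pointwise mutual information. A *tree* is a rooted binary tree with leaves $[N]$, and each node is identified with the set of leaves below it. The pooling geometry of a convolutional network gives such a tree.

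**Theorem 1.** *Let $\mathcal T$ be a tree and $R\ge1$. Suppose that, with probability at least $1-\eta$, every node $v$ of $\mathcal T$ satisfies $K_v(X)\le R$. Given $\mathcal T$, $R$ and $\epsilon$, the algorithm below is a marginalizer with error $2\eta+\epsilon$ and expected running time $\mathrm{poly}(N,d,R,1/\epsilon)$.*

Set $\delta=\epsilon/(7N)$ and $m=\lceil 8R^2/\delta^5\rceil$. The algorithm passes weighted lists $W_v$ of assignments up the tree. At a leaf, $W_v$ gives weight 1 to every symbol consistent with $o$. At a node $v$ with children $v'$ and $v''$, it proceeds as follows.

1. **Merge.** Let $V(u)=W_{v'}(u_{v'})\,W_{v''}(u_{v''})$, and let $C$ be the support of $V$. If $v$ is the root, return $w=V$.
2. **Score.** Draw $m$ fresh samples from $P$, ignoring $o$, and let the *contexts* $y_1,\dots,y_m$ be their restrictions to $\bar v$. For $u\in C$, with the convention $0/0=0$, set
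$$\lambda_j(u)=\frac{V(u)f(u,y_j)}{\sum_{u'\in C}V(u')f(u',y_j)},\qquad p(u)=\min\Big\{1,\ \frac1{|C|}+\sum_{j=1}^m\lambda_j(u)\Big\}.$$
3. **Thin.** Keep each $u\in C$ independently with probability $p(u)$. Set $W_v(u)=V(u)/p(u)$ if $u$ is kept, and $W_v(u)=0$ otherwise.

The natural score for a partial assignment would be its marginal probability, which is the quantity we lack. The contexts replace it. Each context distributes one unit of retention probability among the candidates that fit it, so all unknown normalizers cancel. The proof, in app. A, shows that the errors of the nodes add up. They are not multiplied by $R$ at each level, so the depth of the tree is irrelevant.

### 2.2 Distributions Covered by a TMM

We say that a distribution $Q$ *$(\Delta,\eta)$-covers* $P$, where $\Delta\ge0$, if $P(X)\le e^\Delta Q(X)$ with probability at least $1-\eta$. Total variation distance $\eta/2$ implies $(\ln2,\eta)$-covering. Covering is much weaker, however: conditioning $Q$ on any event of probability $e^{-\Delta}$ gives a distribution that $Q$ $(\Delta,0)$-covers.

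We say that $Q$ has *width* $r$ on $\mathcal T$ if the matrix $[Q(x_v,x_{\bar v})]$ has rank at most $r$ for every node $v$. A TMM with at most $r$ channels and mixing components has width $r$, because one latent variable with at most $r$ values separates the two sides of each cut. Distributions given by signed tree tensor networks of bond dimension $r$ also have width $r$, and those given by their squares have width $r^2$.

**Corollary 1.** *Suppose that some distribution of width $r$ on $\mathcal T$ $(\Delta,\eta)$-covers $P$. Given only $\mathcal T,r,\Delta,\epsilon$, there is a marginalizer for $P$ with error $2\eta+\epsilon$ and expected running time $\mathrm{poly}(N,d,r,e^\Delta,1/\epsilon)$.*

If $Q$ were given, together with its marginals and conditional samples, importance sampling would prove this. Here $Q$ is unknown and appears only in the analysis (app. B).

### 2.3 Sum-Product Networks of Unknown Structure

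A general SPN need not have low width on any one tree, since each input may be generated along a different tree. We therefore let the tree depend on the input. For a family $\mathcal R$ of subsets of $[N]$, call $x$ *$(\mathcal R,R)$-parsable* if there is a tree in which every node $A$ belongs to $\mathcal R$ and satisfies $K_A(x)\le R$.

**Theorem 2.** *Let $R\ge1$. Suppose that, for some family $\mathcal R$ of at most $s$ sets, $X$ is $(\mathcal R,R)$-parsable with probability at least $1-\eta$. Given only $s,R,\epsilon$, there is a marginalizer with error $2\eta+\epsilon$ and running time*

$$\exp\Big(O\big(\sqrt{NL\log(Nd)}\,\log N\big)\Big),\qquad L=\log(NdsR/\epsilon).$$

Our SPNs are complete and decomposable, with nonnegative weights, univariate leaves and binary product nodes. Their graphs are otherwise arbitrary.

**Corollary 2.** *Suppose that some SPN with at most $s$ nodes $(\Delta,\eta)$-covers $P$. Given only $s,\Delta,\epsilon$, the conclusion of theorem 2 holds with $L=\Delta+\log(Nds/\epsilon)$.*

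When $s,d,e^\Delta$ and $1/\epsilon$ are polynomial in $N$, the time is $\exp(O(\sqrt N\log^2N))$. It remains subexponential when $\log s$ and $\Delta$ are as large as $N^{0.99}$.

The algorithm does not recover the network. It collects a small dictionary of blocks of about $\sqrt N$ variables, such that most inputs can be covered by about $\sqrt N$ blocks with little dependence on the rest. These blocks may overlap, and may be unrelated to the true ones. The main step (lemma 3 in app. C) shows that all blocks of such a cover can be decoupled at once, even though the cover is chosen after seeing the input.

## 3 Classification under Missing Data

Let the last coordinate be a label, which the mechanism never reveals or consults. For each value $y$, run a marginalizer on the observation $o$ extended by $y$, and predict a value maximizing $c\hat P(o,y)$.

**Claim 1.** *Suppose that a marginalizer has error $\gamma$. Under every MAR mechanism:*

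*(a) A completion drawn with probability proportional to $w(x)f(x)$ has a law whose total variation distance from $P(\cdot\mid O)$ is at most $\gamma/2$ on average over $O$.*

*(b) If the data come from a distribution $D$ within total variation distance $\tau$ of $P$, the risk of the above classifier exceeds the Bayes risk by at most $\gamma+2\tau$.*

The marginalized Bayes predictor of Sharir et al. is therefore available to a neural density model whenever the hypotheses of sec. 2 hold. The next result shows that access to such a model is an exponential advantage.

**Theorem 3.** *Let $n\ge1$, $N=3n+1$ and $d=4$. There are two classifiers $g_0,g_1$ and a family $\mathcal P$ of distributions with the following properties.*

*(a) For every $P\in\mathcal P$, one of $g_0,g_1$ is Bayes optimal under all MAR mechanisms.*

*(b) Every $P\in\mathcal P$ is $(\ln 2,0)$-covered by a distribution of width 4 on one fixed tree.*

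*(c) For every learner that receives $T$ complete labeled examples, there are $P\in\mathcal P$ and a MAR mechanism under which the Bayes risk is zero and the learner's expected risk is at least $\frac12-(T+1)2^{-n}$.*

By (b), corollary 1 and claim 1, sample and likelihood access gives excess risk $\epsilon$ on this family in polynomial time. The lower bound in (c) holds for learners with unlimited computation and full knowledge of $g_0,g_1$ and $\mathcal P$.

The failure is caused by adaptive missingness. If masks are independent of the data, Hoeffding's inequality shows that $O(N/\epsilon^2)$ examples suffice to choose between two classifiers, up to excess risk $\epsilon$, for all masks at once.

The other ingredients of theorem 1 are needed too.

**Claim 2.** *In each case below, the bound holds for every algorithm making at most $T$ oracle calls, for some distribution of the stated kind on $\{0,1\}^N$.*

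*(a) Without samples, and with $K_A\equiv1$ for all $A$, the algorithm finds a point of the support with probability at most $(T+1)2^{-N}$.*

*(b) With both oracles, and with $K_A\le R=2^{N/2}$ for all $A$ ($N$ even), the algorithm completes the first half of $X$ to a point of the support with probability at most $(T+1)/R$.*

*(c) If $P$ is $(\ln2,0)$-covered by the uniform distribution, and the oracles are withdrawn after training, the trained classifier has expected risk at least $\frac12-T2^{-N}$ on complete features, where the Bayes risk is zero.*

Part (b) shows that polynomial dependence on $R$ is necessary, and that general distributions require $2^{\Omega(N)}$ calls. Part (c) shows that our results cannot be obtained by first learning a stand-alone model: they marginalize distributions that cannot be learned. Proofs for this section are in app. D.

## 4 Related Works

Tractable marginalization is usually obtained from an explicit circuit (Darwiche, 2003; Poon and Domingos, 2011; Sharir et al., 2016). Broadrick et al. (2025) study how far exact marginalization extends beyond such circuits. Pachet and Roy (2026) discuss the hardness of exactly conditioning general autoregressive models. Our guarantees are approximate and are averaged over the observation.

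The closest algorithm to theorem 1 is divide-and-conquer sequential Monte Carlo (Lindsten et al., 2017), from which we take the merging of particle lists along a tree. It requires an intermediate target at each node, and the marginals are the ideal choice (Kuntz et al., 2021). Golowich et al. (2026) prove non-asymptotic bounds for sequential Monte Carlo with a supplied approximate value function, including bounds that discard rare large likelihood ratios, as ours do. For missing data, the ideal value function is itself a conditional marginal. Theorem 1 requires neither intermediate targets nor a value function.

Our thinning step combines inverse-probability resampling (Fearnhead and Clifford, 2003) with the idea of sensitivity sampling (Langberg and Schulman, 2010). Meel and de Colnet (2024) thin products of sample sets to count the models of an explicitly given circuit. The role of likelihood-ratio tails in importance sampling is established by Chatterjee and Diaconis (2018). Tail bounds on $\log K_A$ are closely related to approximate max-information (Dwork et al., 2015).

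Learning latent models from samples alone can be as hard as learning noisy parities (Mossel and Roch, 2005). Kakade et al. (2023) and Liu and Moitra (2024) learn distributions of exactly low rank, in a known variable order, from queries conditioned on prefixes. We do not output a model, and in exchange need neither low rank nor conditional queries. Narasimhan and Bilmes (2004) use mutual information to find tree decompositions of graphical models, and Marx (2013) uses different decompositions for different parts of a solution set. We know of no earlier subexponential black-box algorithm that marginalizes every polynomial-size SPN of unknown structure to small total error.

Ng and Jordan (2002) compare the sample complexities of particular generative and discriminative classifiers. Sharir et al. show experimentally that networks trained on one mask distribution fail on others. Theorem 3 is a lower bound against all learners from examples.

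## 5 Summary

On the distributions that small TMMs can cover, sampling and tractable inference already give approximate marginalization in polynomial time. For arbitrary SPNs of unknown structure they give it in subexponential time. In classification under missing data, access to the generative model is provably essential, while the tractable architecture need only exist.

The results concern finite alphabets, and the polynomial in theorem 1 has high degree. We have not tested whether natural data satisfy the hypotheses. The main question left open is whether the time in theorem 2 can be made quasi-polynomial.

## References

- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.
- O. Broadrick, S. Agarwal, G. Van den Broeck and M. Bläser. The limits of tractable marginalization. *ICML*, 2025.
- S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.*, 2018.
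- A. Darwiche. A differential approach to inference in Bayesian networks. *JACM*, 2003.
- L. Dinh, D. Krueger and Y. Bengio. NICE: Non-linear independent components estimation. arXiv, 2014.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Generalization in adaptive data analysis and holdout reuse. *NIPS*, 2015.
- P. Fearnhead and P. Clifford. On-line inference for hidden Markov models via particle filters. *JRSS B*, 2003.
- G. Frederickson. Data structures for on-line updating of minimum spanning trees, with applications. *SIAM J. Comput.*, 1985.
- N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. Foster and A. Krishnamurthy. Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.
- S. Kakade, A. Krishnamurthy, G. Mahajan and C. Zhang. Learning hidden Markov models using conditional samples. arXiv:2302.14753, 2023.
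- J. Kuntz, F. Crucinio and A. Johansen. The divide-and-conquer sequential Monte Carlo algorithm: Theoretical properties and limit theorems. arXiv:2110.15782, 2021.
- M. Langberg and L. Schulman. Universal ε-approximators for integrals. *SODA*, 2010.
- F. Lindsten, A. Johansen, C. Naesseth, B. Kirkpatrick, T. Schön, J. Aston and A. Bouchard-Côté. Divide-and-conquer with sequential Monte Carlo. *JCGS*, 2017.
- A. Liu and A. Moitra. Model stealing for any low-rank language model. arXiv:2411.07536, 2024.
- D. Marx. Tractable hypergraph properties for constraint satisfaction and conjunctive queries. *JACM*, 2013.
- K. Meel and A. de Colnet. #CFG and #DNNF admit FPRAS. arXiv, 2024.
- E. Mossel and S. Roch. Learning nonsingular phylogenies and hidden Markov models. *STOC*, 2005.
- M. Narasimhan and J. Bilmes. PAC-learning bounded tree-width graphical models. *UAI*, 2004.
- A. Ng and M. Jordan. On discriminative vs. generative classifiers. *NIPS*, 2002.
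- F. Pachet and P. Roy. Hidden biases in conditioning autoregressive models. arXiv:2604.07855, 2026.
- R. Peharz, S. Tschiatschek, F. Pernkopf and P. Domingos. On theoretical properties of sum-product networks. *AISTATS*, 2015.
- H. Poon and P. Domingos. Sum-product networks: A new deep architecture. *UAI*, 2011.
- D. Rubin. Inference and missing data. *Biometrika*, 1976.
- O. Sharir, R. Tamari, N. Cohen and A. Shashua. Tensorial mixture models. arXiv:1610.04167, 2016.
- B. Uria, M.-A. Côté, K. Gregor, I. Murray and H. Larochelle. Neural autoregressive distribution estimation. *JMLR*, 2016.
- A. van den Oord, N. Kalchbrenner and K. Kavukcuoglu. Pixel recurrent neural networks. *ICML*, 2016.

## Appendix A. Proof for Marginalization along a Tree

**Running time.** At each node, $\sum_u p(u)\le m+1$. Every list therefore has expected size at most $m+d$. For fixed $o$, the lists of two siblings are independent, so $\mathbb E|C|\le(m+d)^2$. The expected number of oracle calls is $O(Nm(m+d)^2)$, and the remaining work is polynomial.

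**Unbiasedness.** Number the internal nodes other than the root as $v_1,\dots,v_{N-2}$, with children before parents. After step $i$, the maximal processed nodes partition $[N]$, where leaves count as processed. For $x\in\Omega_o$, let $w_i(x)$ be the product of $W_v(x_v)$ over these nodes. Then $w_0\equiv1$ and $w_{N-2}=w$.

At step $i$, with $v=v_i$, we can write

$$w_{i-1}(x)=V(x_v)\,w'(x_{\bar v}),\qquad w_i(x)=w_{i-1}(x)\,\xi(x_v).$$

Here $\xi(u)=\mathbf 1\{u\text{ is kept}\}/p(u)$ for $u\in C$, and $\xi(u)=1$ otherwise. Given the past and the contexts, the variables $\xi(u)$ are independent with mean 1. Hence $\mathbb E\,w_i(x)=1$ for every $i$.

**Reduction to one step.** Fix a MAR mechanism $q$. For a quantity $Y$ that depends on $o$ and on the algorithm's randomness, write $\langle Y\rangle=\sum_oq(o)\,\mathbb EY$. By eq. 1, every nonnegative $\mu$ satisfies

$$\Big\langle\sum_{x\in\Omega_o}\mu(x)w_i(x)\Big\rangle=\sum_x\mu(x).\tag2$$

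Let $G$ be the set of $x$ in the support of $P$ with $K_v(x)\le R$ at all nodes, and put

$$Z_i=\sum_{x\in\Omega_o\cap G}P(x)w_i(x).$$

Since $\mathbb E|w(x)-1|\le2$, the inputs outside $G$ contribute at most $2\eta$ to the error. It remains to prove that

$$\langle|Z_i-Z_{i-1}|\rangle\le7\delta\tag3$$

for each $i$, because $7N\delta=\epsilon$.

Fix $i$ and let $v=v_i$. Write $Z=Z_{i-1}=\sum_u z(u)$, where $z(u)$ collects the terms with $x_v=u$. By eq. 2, $\langle Z\rangle\le1$. We also have

$$Z_i-Z_{i-1}=\sum_{u\in C}z(u)\,(\xi(u)-1).$$

Call $u\in C$ *heavy* if $p(u)<1$ and $z(u)>\delta^2p(u)Z$. Condition on the past and the contexts. The sum over the non-heavy $u$ has mean zero and variance

$$\sum_{u\text{ not heavy}}z(u)^2\,\frac{1-p(u)}{p(u)}\le\delta^2Z^2.$$

Each heavy $u$ contributes at most $2z(u)$ in expected absolute value. Therefore

$$\langle|Z_i-Z_{i-1}|\rangle\le\delta+2\Big\langle\sum_{u\text{ heavy}}z(u)\Big\rangle .$$

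We bound the last bracket by $3\delta$, by discarding three exceptional cases and showing that no heavy candidate remains.

We may assume $Z>0$. Define a distribution on $C$, used only in the analysis, by

$$b(u)=\frac{V(u)P(u)}{\sum_{u'\in C}V(u')P(u')}.$$

**First exception: the total weight is too small.** Let

$$\tilde Z=\sum_{x\in\Omega_o}P(x_v)P(x_{\bar v})\,w_{i-1}(x).$$

Eq. 2, applied to $P_v\otimes P_{\bar v}$, gives $\langle\tilde Z\rangle=1$. The event $Z<\delta\tilde Z$ thus contributes at most $\langle Z\,\mathbf 1\{Z<\delta\tilde Z\}\rangle\le\delta$.

On $G$ we have $P(x)\le R\,P(x_v)P(x_{\bar v})$. Together with the factorization of $w_{i-1}$, this gives $z(u)\le R\,b(u)\tilde Z$. Outside the exception, therefore,

$$z(u)\le\frac R\delta\,b(u)\,Z\qquad\text{for all }u\in C.\tag4$$

**Second exception: $u$ has few good contexts.** For $P(u)>0$, let $g(u)=\Pr[K_v(X)\le R\mid X_v=u]$. By eq. 2, the candidates with $g(u)<\delta$ contribute at most

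$$\Pr[K_v(X)\le R,\ g(X_v)<\delta]\le\delta .$$

**Third exception: the sampled contexts miss $u$.** Fix the past, and fix $u$ with $z(u)>0$ and $g(u)\ge\delta$. For $y$ in the support of $P_{\bar v}$, set

$$K(u,y)=\frac{P(u,y)}{P(u)P(y)},\qquad \bar K(y)=\sum_{u':\,b(u')>0}b(u')K(u',y).$$

Then $\lambda_j(u)=b(u)K(u,y_j)/\bar K(y_j)$. For $y\sim P_{\bar v}$ we have

$$\mathbb E\,\bar K(y)=1,\qquad \mathbb E\big[K(u,y)\,\mathbf 1\{K(u,y)\le R\}\big]=g(u).$$

Define

$$\varphi(y)=K(u,y)\,\mathbf 1\{K(u,y)\le R,\ \bar K(y)\le2R/\delta\}.$$

This function takes values in $[0,R]$. By Markov's inequality, $\mathbb E\varphi\ge g(u)-R\cdot\delta/(2R)\ge\delta/2$. Since $\mathrm{Var}\,\varphi\le R\,\mathbb E\varphi$, Chebyshev's inequality gives

$$\Pr\Big[\sum_j\varphi(y_j)<\frac{m\delta}4\Big]\le\frac{4R}{m\,\mathbb E\varphi}\le\frac{8R}{m\delta}\le\delta .$$

The contexts are independent of the past, which determines $z$. Summed over $u$, this exception therefore contributes at most $\delta\langle Z\rangle\le\delta$. Outside it,

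$$\sum_j\lambda_j(u)\ge b(u)\cdot\frac\delta{2R}\cdot\frac{m\delta}4\ge\frac R{\delta^3}\,b(u).\tag5$$

**Conclusion.** Suppose no exception applies to $u$, and $p(u)<1$. Then $p(u)\ge\sum_j\lambda_j(u)$, so eqs. 4 and 5 give $z(u)\le\delta^2p(u)Z$. Thus $u$ is not heavy. This proves eq. 3 and theorem 1. ∎

## Appendix B. Proofs for Distributions Covered by Circuits

**Lemma 1.** *If $\alpha:\Sigma^A\to[0,\infty)$ has total mass at most 1, then $\alpha(X_A)\le P(X_A)/\gamma$ with probability at least $1-\gamma$.*

*Proof.* We have $\mathbb E[\alpha(X_A)/P(X_A)]\le1$. Apply Markov's inequality. ∎

*Proof of corollary 1.* Let $Q$ be the covering distribution, and fix a node $v$. The conditional distributions $Q(\cdot\mid x_v=u)$ on $\bar v$ span a space of dimension at most $r$. Among them, choose a basis of maximum volume, that is, a barycentric spanner (Awerbuch and Kleinberg, 2008). By Cramer's rule, every such conditional is a combination of the basis with coefficients in $[-1,1]$.

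Let $\beta$ be the sum of the basis elements divided by $r$. It has mass at most 1, and

$$Q(x)\le r\,Q(x_v)\,\beta(x_{\bar v}).$$

Apply lemma 1 to $Q_v$ and to $\beta$ at each of the fewer than $2N$ nodes, with $\gamma=\epsilon/(16N)$. With probability at least $1-\eta-\epsilon/4$, all nodes satisfy $K_v(X)\le re^\Delta/\gamma^2$. Now use theorem 1 with accuracy $\epsilon/2$. ∎

*Proof of corollary 2.* An SPN can be reweighted, without changing its graph or distribution, so that every node computes a distribution and the weights at every sum node add up to 1 (Peharz et al., 2015).

The network $Q$ then generates an input by descending from the root, visiting one random child of each sum node and both children of each product node. The scopes of the visited nodes form a tree. If a node $g$ has scope $A$ and computes $Q_g$, decomposability gives

$$Q(x,\ g\text{ visited})=Q_g(x_A)\,\beta_g(x_{\bar A}),$$

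where $\beta_g$ has mass $Q(g\text{ visited})\le1$.

Draw $X\sim P$. If $Q(X)>0$, draw the visited nodes from their conditional law under $Q$ given $X$. For each $g$, the probability that $g$ is visited while $Q(g\text{ visited}\mid X)<\gamma$ is at most $\gamma$. Apply lemma 1 to every $Q_g$ and $\beta_g$. With probability at least $1-\eta-3s\gamma$, every visited $g$ satisfies

$$P(X)\le e^\Delta Q(X)\le\frac{e^\Delta}\gamma\,Q_g(X_A)\,\beta_g(X_{\bar A})\le\frac{e^\Delta}{\gamma^3}\,P(X_A)P(X_{\bar A}).$$

Take $\gamma=\epsilon/(12s)$. Use theorem 2 with $\mathcal R$ the family of scopes, $R=e^\Delta/\gamma^3$, and accuracy $\epsilon/2$. ∎

## Appendix C. Proof for Marginalization with Unknown Structure

We first prove three lemmas. Two concern decoupling, and the third is combinatorial.

For $B\subseteq[N]$, let $\Phi_B\mu=P_B\otimes\mu_{\bar B}$. This operator redraws the block $B$ from its marginal under $P$. For a sequence $\sigma=(B_1,\dots,B_k)$, let $\Phi_\sigma=\Phi_{B_1}\cdots\Phi_{B_k}$. If $U$ is the union of the blocks and $D_j=B_j\setminus\bigcup_{i<j}B_i$, then

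$$\Phi_\sigma\mu=P_{D_1}\otimes\cdots\otimes P_{D_k}\otimes\mu_{\bar U}.\tag6$$

For $P(x)>0$, define $\Lambda_\sigma(x)=P(x)/(\Phi_\sigma P)(x)$. The denominator is positive by eq. 6. Note that $\Lambda_{(B)}=K_B$.

**Lemma 2.** *For fixed sequences $\sigma,\sigma'$ with concatenation $\sigma\sigma'$, with probability at least $1-\gamma$,*

$$\Lambda_{\sigma\sigma'}(X)\le\Lambda_\sigma(X)\,\Lambda_{\sigma'}(X)/\gamma .$$

*Proof.* Let $\mu=\Phi_{\sigma'}P$, and let $U$ be the union of the blocks of $\sigma$. By eq. 6,

$$\frac{\Lambda_{\sigma\sigma'}(x)}{\Lambda_\sigma(x)\Lambda_{\sigma'}(x)}=\frac{P(x_{\bar U})}{\mu(x_{\bar U})}\cdot\frac{\mu(x)}{P(x)}.$$

The expectation of this ratio under $P$ is $\sum_{x:P(x)>0}P(x_{\bar U})\,\mu(x_U\mid x_{\bar U})\le1$. Apply Markov's inequality. ∎

**Lemma 3.** *Let $\mathcal F$ be a fixed family of at most $F$ sets, let $k=2^h$ with $h\ge1$, and let $0<\delta<1$. With probability at least $1-\delta$, all $\sigma=(B_1,\dots,B_k)\in\mathcal F^k$ satisfy*

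$$\Lambda_\sigma(X)\le\big(hF^h/\delta\big)^k\prod_{j=1}^kK_{B_j}(X).$$

*Proof.* For each $i\in[h]$ and each sequence in $\mathcal F^{2^i}$, apply lemma 2 to its two halves with $\gamma_i=(\delta/h)F^{-2^i}$. All these inequalities hold together with probability at least $1-\delta$. Now halve $\sigma$ recursively. There are $k/2^i$ splits of sequences of length $2^i$, so the accumulated factor is

$$\prod_{i=1}^h\gamma_i^{-k/2^i}\le F^{kh}(h/\delta)^k.\qquad∎$$

The balanced recursion is what gives the exponent $1/2$ in theorem 2. Each split pays only for naming the blocks that it involves. Removing the blocks one at a time would give a factor $F^{\Theta(k^2)}$.

The next lemma is a standard form of tree clustering (cf. Frederickson, 1985).

**Lemma 4.** *For an integer $1\le t<N$, the leaves of any tree can be partitioned into at most $3N/t$ blocks of size at most $2t$. Each block has the form $A\setminus A'$, where $A$ is a node and $A'$ is a descendant of $A$ or is empty.*

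*Proof.* Call a node large if it has more than $t$ leaves. Each large node with no large child has at most $2t$ leaves, and we make it a block. These nodes are disjoint, so there are fewer than $N/t$ of them. Consequently, the nodes with exactly one large child form fewer than $2N/t$ maximal chains.

Descend each chain, grouping the small children and closing a group as soon as it has more than $t$ leaves. Each group has the required size and form, and every leaf now lies in exactly one block. Fewer than $N/t$ blocks have more than $t$ leaves, and each chain contributes at most one other block. ∎

*Proof of theorem 2.* Set $\delta=\epsilon/20$ and

$$t=\Big\lceil\log N\,\sqrt{NL/\log(Nd)}\Big\rceil .$$

If $2t\ge N$, enumerating all completions meets the time bound. Assume $2t<N$, and let $\mathcal B$ be the family of all sets of size at most $2t$. Steps 2 to 4 below use no knowledge of $\mathcal R$ or of the observation.

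**Step 1: good blocks exist.** There are at most $s'=2s^2$ pairs $(A,A')$ with $A\in\mathcal R$, $A'\in\mathcal R\cup\{\emptyset\}$ and $A'\subseteq A$. Let $\mathcal B^*$ be the family of their differences that lie in $\mathcal B$.

For $B=A\setminus A'$, apply lemma 2 to $(\bar A)$ and $(A')$, and apply lemma 1 to the distribution $P_{\bar A}\otimes P_{A'}$ on $\bar B$. With probability at least $1-2\gamma$,

$$P(X)\le\frac{K_A(X)K_{A'}(X)}\gamma\,P(X_{\bar A})P(X_{A'})P(X_B)\le\frac{K_A(X)K_{A'}(X)}{\gamma^2}\,P(X_{\bar B})P(X_B).$$

Take $\gamma=\delta/(2s')$ and $R'=(R/\gamma)^2$. By a union bound and lemma 4, with probability at least $1-\eta-\delta$ there is a partition of $[N]$ into at most $3N/t$ sets $B\in\mathcal B^*$ with $K_B(X)\le R'$.

**Step 2: blocks can be tested.** There are at most $H=(Nd+1)^{2t}$ *patterns* $(D,u)$ with $D\in\mathcal B$ and $u\in\Sigma^D$. Call $x$ *regular* if $P(x_D)\ge\delta/H$ for all $D\in\mathcal B$. A sample is regular with probability at least $1-\delta$.

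Draw $O((H/\delta)\log(H/\delta))$ samples. For each $D\in\mathcal B$, form the empirical distribution $\tilde P_D$ after adding one to every count. By Chernoff's bound, with probability at least $1-\delta$ these estimates are within a factor 2 of the truth on all patterns of probability at least $\delta/H$. Assume that this holds.

For $x$ in the support of $P$ and $B\in\mathcal B$, we can compute

$$P(x_B\mid x_{\bar B})=\frac{f(x)}{\sum_uf(u,x_{\bar B})}$$

with at most $d^{2t}$ queries. Say that $B$ *passes at* $x$ if $P(x_B\mid x_{\bar B})\le2R'\tilde P_B(x_B)$. At a regular $x$, a block with $K_B(x)\le R'$ passes, and a block that passes has $K_B(x)\le4R'$.

Call $x$ *nice* if $[N]$ can be partitioned into at most $3N/t$ members of $\mathcal B^*$ that pass at $x$. By step 1, $X$ is nice with probability at least $1-\eta-2\delta$.

**Step 3: a small dictionary.** Let $k=2^h$ be the least power of two exceeding $(3N/t)\ln N$. Put $J=\lceil s'k/\delta\rceil$ and $F=kJ$. Draw $n$ new samples, where $n$ is specified below, and give each an uncovered set $U=[N]$.

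Say that $B$ *serves* a sample if $B$ passes at it and $|B\cap U|\ge|U|\,t/(3N)$. By averaging, a nice sample is always served by some member of $\mathcal B^*$, whatever its current set $U$.

Start with $\mathcal F=\emptyset$ and run $k$ rounds. In each round, repeat the following $J$ times:

- Find $B\in\mathcal B$ serving the most samples not yet served in this round.
- Add $B$ to $\mathcal F$, mark those samples as served, and remove $B$ from their uncovered sets.

At the end of the round, discard the unserved samples.

If a round discards $\ell$ nice samples, each of its $J$ choices served at least $\ell/s'$ samples. Hence $\ell\le s'n/J\le\delta n/k$, and at most $\delta n$ nice samples are discarded in total. Each surviving sample ends with $|U|\le N(1-t/(3N))^k<1$.

Call $x$ *$\mathcal F$-covered* if some $\sigma\in\mathcal F^k$ has union $[N]$ and all its blocks pass at $x$. We have shown that all surviving samples are $\mathcal F$-covered, and $|\mathcal F|\le F$.

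There are at most $(H+1)^F$ possible dictionaries. Take $n=O(\delta^{-2}(F\log H+\log(1/\delta)))$. By Hoeffding's inequality, with probability at least $1-\delta$ the empirical frequencies of being nice, and of being covered by each possible dictionary, are all accurate to within $\delta$. Assume that this holds too. A fresh $X$ is then $\mathcal F$-covered with probability at least $1-\eta-5\delta$.

**Step 4: a proposal distribution.** For each $\sigma\in\mathcal F^k$ with union $[N]$, let $Q_\sigma=\bigotimes_j\tilde P_{D_j}$, with $D_j$ as in eq. 6. Let $\hat Q$ be the average of these distributions, or the uniform distribution if there are none. It has full support.

With probability at least $1-\eta-7\delta$, a fresh $X$ is regular, is $\mathcal F$-covered by some $\sigma$, and satisfies the conclusion of lemma 3. For such an $X$,

$$P(X)=\Lambda_\sigma(X)\prod_jP(X_{D_j})\le\big(hF^h/\delta\big)^k(4R')^k\,2^k\,Q_\sigma(X)\le\Gamma\,\hat Q(X),$$

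where $\Gamma=(8R'hF^{h+1}/\delta)^k$. Since $\log R'$ and $\log F$ are $O(L)$,

$$\log\Gamma=O\big((N/t)\,L\log^2N\big).$$

**Step 5: importance sampling.** The distribution $\hat Q$ is a mixture of at most $F^k$ products of tables, each table having at most $d^{2t}$ entries. We can therefore compute $\hat Q(o)$ and sample from $\hat Q(\cdot\mid o)$ exactly.

Given $o$, draw $M=\lceil\Gamma/\delta^2\rceil$ completions from $\hat Q(\cdot\mid o)$. Let $w(x)$ be the number of occurrences of $x$ divided by $M\hat Q(x\mid o)$. Then $\mathbb E\,w(x)=1$.

The part of $\hat P(o)$ coming from $\{x:P(x)\le\Gamma\hat Q(x)\}$ has variance at most $\Gamma\hat Q(o)P(o)/M$. By the Cauchy–Schwarz inequality and eq. 1, it contributes at most

$$\delta\sum_oq(o)\sqrt{\hat Q(o)P(o)}\le\delta$$

to the error. The remaining inputs contribute at most $2(\eta+7\delta)$. The assumptions made in steps 2 and 3 fail with total probability at most $2\delta$, and in that case the error is at most 2. The total error is at most $2\eta+19\delta\le2\eta+\epsilon$.

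The running time is polynomial in $H$, $\Gamma$ and $1/\delta$. Its logarithm is $O(t\log(Nd)+(N/t)L\log^2N)$, which gives the stated bound. ∎

## Appendix D. Proofs for Classification under Missing Data

*Proof of claim 1.* (a) Fix $o$ with $P(o)>0$. Let $\pi=P(\cdot\mid o)$ and $M=\sum_x\pi(x)w(x)=\hat P(o)/P(o)$. Given $w$, the output has law $\pi w/M$, or an arbitrary law if $M=0$. In both cases its $\ell_1$ distance from $\pi w$ is $|M-1|$. Since $\mathbb E[\pi w]=\pi$, the output law is within $\ell_1$ distance $\mathbb E|M-1|$ of $\pi$. Average over $O$.

(b) Let $y^*$ maximize $D(o,y)$, and let $\hat y$ be our prediction. Since $\hat P(o,\hat y)\ge\hat P(o,y^*)$, the excess risk is

$$\sum_oq(o)\,\mathbb E\big[D(o,y^*)-D(o,\hat y)\big]\le\sum_oq(o)\sum_y\mathbb E\,|\hat P(o,y)-D(o,y)|.$$

Following $q$ and also revealing the label is a MAR mechanism, so $\sum_oq(o)\sum_y\mathbb E|\hat P(o,y)-P(o,y)|\le\gamma$. Eq. 1, applied to $|P-D|$, bounds the remaining difference by $2\tau$. ∎

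*Proof of theorem 3.* Identify $\Sigma$ with $\{0,1\}^2$, and add bits modulo 2. An input consists of a key $\kappa\in\Sigma^n$, a label $y\in\{0,1\}$, and $n$ pairs of *shares* $(a_i^c,e_i^c)\in\Sigma$, where $i\in[n]$ and $c\in\{0,1\}$. Each share is a single variable, so its two bits are observed or missing together.

Let $Q$ draw $\kappa$, $y$, all $a_i^0$ and all $e_i^c$ independently and uniformly, and set $a_i^1=a_i^0+y$. For a bit $b$ and a function $J:\Sigma^n\to\{0,1\}^n$, let $P_{b,J}$ be $Q$ conditioned on

$$\sum_ie_i^{J(\kappa)_i}=y+b .$$

We say that $J(\kappa)$ *selects* the shares in this sum. Let $\mathcal P$ consist of all distributions $P_{b,J}$.

The classifier $g_b$ outputs $a_i^0+a_i^1$ if both shares of some pair $i$ are observed, using the first such pair. Otherwise it outputs $b$ plus the sum of the observed $e$-bits.

(a) If a complete pair is observed, $g_b$ is correct with certainty under $P_{b,J}$. Otherwise, fix any key consistent with the observation. If the observed shares are exactly the selected ones, $g_b$ is again correct. If not, some selected share is missing, and the observed shares are uniform and independent of $y$. Summing over keys shows that $g_b(o)$ maximizes $P_{b,J}(o,y)$ for every $o$. This is Bayes optimality under every MAR mechanism.

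(b) The conditioning event has probability $1/2$, so $P_{b,J}\le2Q$. Take any tree in which the two shares of each pair are siblings. Given $y$, the pairs and the key symbols are independent under $Q$. Cuts that split no pair therefore have rank at most 2. The other cuts isolate one leaf and have rank at most 4.

(c) We may assume $T+1\le2^n$. Choose $b$ and $J$ uniformly at random. The test mechanism reveals the key and exactly the shares that $J(\kappa)$ selects. It is MAR, and $g_b$ has zero risk under it.

The $T$ training keys and the test key are distinct except with probability at most $(T+1)^2/(2\cdot4^n)$. Condition on distinct keys. The examples then use independent values of $J$. Averaged over its value of $J$, a training example has density

$$1+(-1)^{y+b}\prod_{i=1}^n\frac{(-1)^{e_i^0}+(-1)^{e_i^1}}2$$

with respect to $Q(\cdot\mid\kappa)$. The product is nonzero with probability $2^{-n}$. Hence the laws of the training set for $b=0$ and $b=1$ are within total variation distance $T2^{-n}$.

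The test observation, including its mask, is independent of $b$ and of the training set. Its label is $b$ plus the sum of the observed $e$-bits. Predicting the label is therefore the same as guessing $b$, which succeeds with probability at most $\frac12+T2^{-n-1}$.

Adding the probability of a key collision, the average risk is at least $\frac12-(T+1)2^{-n}$. Some choice of $b$ and $J$ attains at least this average. ∎

*Proof of claim 2.* In each part we choose $P$ at random and bound the average performance.

(a) Let $P$ be a point mass at a uniformly random point. All queries return zero until that point is queried. The $T$ queries and the output contain it with probability at most $(T+1)2^{-N}$.

(b) Let $P$ be uniform on the graph of a uniformly random function $\psi:\{0,1\}^{N/2}\to\{0,1\}^{N/2}$. Then $K_A(x)\le1/P(x)=R$ for all $A$. Suppose that the first half $a$ is observed.

Compare the true oracles with oracles that return zero on every query beginning with $a$, and replace every sample beginning with $a$ by a dummy. The modified run is independent of $\psi(a)$. Each of its calls differs from the true answer with probability at most $1/R$, and its output is $(a,\psi(a))$ with probability at most $1/R$. A union bound gives $(T+1)/R$.

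(c) Let $P$ be uniform on the graph of a uniformly random function $\psi:\{0,1\}^{N-1}\to\{0,1\}$, whose value is the label. Then $P$ is at most twice the uniform distribution. Each oracle call reveals at most one value of $\psi$, and the unrevealed values remain uniform. The expected risk is therefore at least $\frac12(1-T2^{1-N})$. ∎
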